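\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\MM}{\mathcal M}
\newcommand{\FF}{\mathcal F}
\newcommand{\bP}{\bar\Phi}
\def\endpf{\hfill$\blacksquare$}

\title{Conditional Quantile Analysis with Realized Volatility\\ under Arbitrary Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what a forecast of integrated volatility implies about daily return quantiles when neither self-similarity nor any restriction on the leverage effect is imposed.
For every predictive law of the integrated volatility $IV$, an explicit recursion gives the largest and smallest possible value at risk (VaR), and the smallest multiple of $\sqrt{IV}$ that remains a valid realized quantile.
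We also obtain a variational formula for the worst-case tail. It is an exponential martingale inequality that uses the whole law of the quadratic variation and is sharp uniformly over all such laws.
When $\log IV$ has a log-concave survival function, as in the lognormal, gamma and inverse Gaussian models, the return is dominated in convex order by $2\sqrt e$ times the no-leverage normal mixture.
Thus no leverage mechanism can inflate expected shortfall, at any level, by more than $2\sqrt e\approx3.30$.
This constant is optimal in every lognormal model.
Without the shape condition, the worst-case multiplier at level $\tau$ grows like $\log\log(1/\tau)$.
\end{abstract}

\noindent\textbf{Keywords:} Decoupling, expected shortfall, leverage effect, martingale inequality, realized quantile, value at risk

\section{Introduction}\label{SEC-1}

Value at risk (VaR) and expected shortfall (ES) are the standard summaries of downside risk, and high-frequency data have become a main input to their computation.
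Realized volatility measures the integrated volatility $IV$ of each day with little error.
Models such as HAR (Corsi, 2009) and realized GARCH (Hansen et al., 2012) turn these measurements into a predictive law for the next day's $IV$.
A further step is needed to obtain a return quantile.
Following Clark (1973) and Andersen et al.\ (2003), the return is commonly treated as $\sqrt{IV}Z$, with $Z$ an independent standard normal variable.

Realized quantiles offer another route.
Dimitriadis and Halbleib (2022) scale up intraday sample quantiles under self-similarity, and Gatta et al.\ (2025) replace self-similarity by i.i.d.\ Student returns in intrinsic time.
Kim, Oh and Wang (2021) use the realized quantile in a realized GARCH quantile regression.
In their diffusion model it equals a normal quantile times $\sqrt{IV}$, which they justify by holding volatility constant within the day.
They close with two open problems: to construct a realized quantile that does not need self-similarity, and to account for leverage.
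The two problems have a common root.
If volatility is independent of the Brownian motion driving the price, the return is a normal mixture however much volatility varies.
What breaks the link between $IV$ and the return quantile is the reaction of volatility to the price.

In this paper, we leave that reaction unrestricted and determine what remains of the link.
Specifically, we fix the law of $IV$ and consider all continuous martingale prices that produce it.
We compute the extreme values of VaR over this class exactly, and obtain a realized quantile that is valid throughout the class.
We then describe the worst-case tail by a one-dimensional variational problem.
Finally, we show that, for the usual parametric laws of realized volatility, every such price satisfies
\[
E\,F(\text{return})\le E\,F\big(2\sqrt e\,\sqrt{IV}\,Z\big)\qquad\text{for all convex }F,
\]
and that $2\sqrt e$ cannot be reduced.

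The closest earlier results concern moments.
Davis (1976) found the best constants relating the $L^p$ norms of a continuous martingale and of $\sqrt{IV}$, and Carlen and Kr\'ee (1991) proved the asymptotically optimal bound $2\sqrt p$.
Since $\|Z\|_p\sim\sqrt{p/e}$, the number $2\sqrt e$ is already implicit in their work.
Hitczenko (1994) compared dependent sums with conditionally independent ones in $L^p$, with a constant free of $p$, and Hitczenko and Montgomery-Smith (1996) extended this to certain Orlicz norms.
Such comparisons do not pass to tail probabilities in general, a fact attributed to Talagrand.
Our results give a condition under which they do for continuous martingales, the optimal constant, and the exact rate of failure otherwise.
After a time change, our extremal problem is one of optimal stopping with a prescribed law of the stopping time.
Bayraktar and Miller (2019) reduced such problems to iterated stochastic control, and Beiglb\"ock et al.\ (2018) obtained barrier solutions for several classes of rewards.
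For the indicator reward relevant to VaR, we show that a greedy forward rule is optimal.
Its alternation of diffusing and removing mass goes back to Anulova (1980).
Conditioning on a rare event and tracking entropy is the method of Marton (1986); see Lehec (2013) for a Brownian version.

Section \ref{SEC-2} sets up the model, and Section \ref{SEC-3} states the bounds.
Section \ref{SEC-4} works out the lognormal case, and Section \ref{SEC-5} concludes.
The proofs are in Section \ref{SEC-Proof}.

\section{Realized quantile models without self-similarity}\label{SEC-2}

\subsection{Price model and volatility forecast}

We condition on past information and take the next trading period to be $[0,1]$.
The log price satisfies
\begin{equation}\label{model}
dX_u=\sigma_u\,dB_u,\qquad X_0=0,\qquad IV=\int_0^1\sigma_u^2\,du\in(0,\infty),
\end{equation}
where $B$ is a Brownian motion in a filtration satisfying the usual conditions and $\sigma$ is progressively measurable.
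The dependence between $\sigma$ and $B$ is arbitrary.
Write $L_u=-X_u$ for the running loss, $L=L_1$ for the daily loss, and $L^*=\max_uL_u$ for the largest intraday loss.

Let $G$ be the predictive law of $IV$, and let $\MM(G)$ be the class of all models \eqref{model} with $IV\sim G$.
We describe $G$ by
\[
S(t)=P(IV>t),\qquad v(s)=\inf\{t\ge0:S(t)\le e^{-s}\},\quad s\ge0 .
\]
Thus $v(s)$ is the upper $e^{-s}$-quantile of $IV$, and $t<v(s)$ if and only if $S(t)>e^{-s}$.

\subsection{Conditional and realized quantiles}

For a loss $\xi$ and $\tau\in(0,1)$, let
\[
\VaR_\tau(\xi)=\inf\{x:P(\xi>x)\le\tau\},\qquad \ES_\tau(\xi)=\frac1\tau\int_0^\tau\VaR_u(\xi)\,du .
\]
We write $\VaR^0_\tau$ and $\ES^0_\tau$ for the values at the normal mixture $\sqrt{IV}Z$.
We write $\VaR^+_\tau$ and $\VaR^-_\tau$ for the supremum and infimum of $\VaR_\tau(L)$ over $\MM(G)$.

Let $\phi$ and $\bP$ be the standard normal density and survival function, and let $\bP(z_\tau)=\tau$.
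The realized quantile of Kim, Oh and Wang (2021) is $-z_\tau\sqrt{IV}$.
Without leverage, the return falls below it with probability $\tau$.
To treat this random threshold and the fixed threshold of VaR together, define, for a continuous function $c$ on $[0,\infty)$,
\[
\pi(G,c)=\sup_{\MM(G)}P\big(L\ge c(IV)\big).
\]

\begin{remark}
In a realized GARCH model with $IV_n=h_n^2\eta_n$, where $h_n$ is known on day $n-1$ and the $\eta_n$ are i.i.d., the bounds $\VaR^\pm_\tau$ equal $h_n$ times the bounds for the law of $\eta_n$.
Any model for one standardized day can be repeated independently and scaled by $h_n$ without changing the law of the series $(h_n,IV_n)$.
Hence even an infinite history of daily realized volatilities cannot narrow the bounds.
\end{remark}

\section{Sharp bounds for conditional quantiles}\label{SEC-3}

\subsection{Exact bounds and a robust realized quantile}

Suppose first that $G$ has masses $g_1,\dots,g_J\ge0$ at $0<t_1<\dots<t_J$.
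Put $t_0=0$, $c_j=c(t_j)$ and $N_0(x)=1\{x\le0\}$.
For $j=1,\dots,J$, define
\begin{equation}\label{rec}
\begin{aligned}
\tilde N_j(x)&=E\,N_{j-1}\big(x-\sqrt{t_j-t_{j-1}}\,Z\big),\\
N_j(x)&=\begin{cases}\min\{\tilde N_j(x)+g_j,\ \tilde N_j(c_j)\},&x\ge c_j,\\
\min\{\tilde N_j(x),\ \tilde N_j(c_j)+S(t_j)\},&x<c_j.\end{cases}
\end{aligned}
\end{equation}
For general $G$ and $k\in\mathbb N$, let $G^{(k)}$ be the law of $\min\{(\lfloor k\,IV\rfloor+1)/k,\,k\}$, and let $c^{(k)}(t)=\min_{[t-1/k,\,t]}c-k^{-1/4}$ for $t\ge1/k$.

\begin{theorem}\label{Thm-1}
\begin{enumerate}
\item[(a)] If $G$ has finite support, then $N_J$ is constant and equals $\pi(G,c)$.
\item[(b)] For every $G$, the supremum $\pi(G,c)$ is attained, and $\pi(G^{(k)},c^{(k)})\to\pi(G,c)$.
\item[(c)] If $k\to\infty$ and an estimator $\hat G$ satisfies $\sup_t|\hat G(t)-G(t)|=o_p(k^{-2})$, then $\pi(\hat G^{(k)},c^{(k)})\to\pi(G,c)$ in probability.
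\end{enumerate}
\end{theorem}

\begin{remark}
Since $\MM(G)$ is closed under a change of sign, constant thresholds give
\[
\VaR^+_\tau=\inf\{x:\pi(G,x)\le\tau\},\qquad \VaR^-_\tau=\inf\{x:\pi(G,-x)\ge1-\tau\}.
\]
The thresholds $c(t)=z\sqrt t$ give the robust realized quantile
\[
RQ^*_\tau=-z^*_\tau\sqrt{IV},\qquad z^*_\tau=\inf\{z:\pi(G,z\sqrt{\cdot}\,)\le\tau\}.
\]
It satisfies $P(X_1<RQ^*_\tau)\le\tau$ throughout $\MM(G)$, and no smaller multiplier does.
Dependence on $G$ is unavoidable: by the law of the iterated logarithm, a Brownian motion can be stopped on the curve $z\sqrt t$ for any $z$.
\end{remark}

\subsection{A formula for the worst-case tail}

Call $y:[0,\lambda]\to\mathbb R$ \emph{admissible} if it is absolutely continuous and nondecreasing with $0\le y\le v$.
Define
\begin{equation}\label{Psi}
\Psi(\lambda)=\sup_{y\text{ admissible}}\int_0^\lambda\sqrt{2y'(s)}\,ds .
\end{equation}
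The next theorem shows that $\Psi(\lambda)$ is the worst loss that can occur with probability of order $e^{-\lambda}$.

\begin{theorem}\label{Thm-2}
\begin{enumerate}
\item[(a)] For every $G$, every model in $\MM(G)$ and every $\lambda>0$,
\[
P\big(L^*>\Psi(\lambda)\big)\le3e^{-\lambda}.
\]
\item[(b)] For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that for every $G$ and $\lambda>0$ some model in $\MM(G)$ satisfies
\[
P\big(L\ge(1-\varepsilon)\Psi(\lambda)\big)\ge c_\varepsilon e^{-\lambda}.
\]
\end{enumerate}
\end{theorem}

To evaluate $\Psi$, let $w$ be continuous, nondecreasing and positive on $(0,\infty)$.
Integrating $\sqrt{2y'}\le y'/\{2w(y)\}+w(y)$ gives
\begin{equation}\label{dual}
\Psi(\lambda)\le\int_0^{v(\lambda)}\frac{dt}{2w(t)}+\int_0^\lambda w(v(s))\,ds .
\end{equation}
If $v$ is convex, strictly increasing and continuously differentiable on $[0,\lambda]$, the choice $w(v(s))=\sqrt{v'(s)/2}$ shows that $\Psi(\lambda)=\int_0^\lambda\sqrt{2v'(s)}\,ds$.

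\begin{remark}
The classical inequality $P(L^*\ge x,\,IV\le t)\le e^{-x^2/(2t)}$ leads to the threshold $\sqrt{2\lambda v(\lambda)}$.
This is never smaller than $\Psi(\lambda)$, and for lognormal $IV$ it is too large by a factor of order $\lambda^{1/4}$.
Taking $w(t)=\sqrt{t/p}$ in \eqref{dual} gives the weak-type bound $\|L^*\|_{p,\infty}\le3^{1/p}\,2\sqrt p\,\|\sqrt{IV}\|_{p,\infty}$, which has the leading constant of Carlen and Kr\'ee (1991).
\end{remark}

\subsection{Comparison with the normal mixture}

To compare the worst case with the no-leverage forecast, we use the following condition.

\begin{assumption}\label{A1}
The function $u\mapsto\log S(e^u)\in[-\infty,0]$ is concave on $\mathbb R$.
\end{assumption}

\begin{remark}
Assumption \ref{A1} holds whenever $\log IV$ has a log-concave density.
This covers the lognormal, gamma, inverse gamma, generalized inverse Gaussian, Weibull, log-logistic and Pareto laws, for all parameter values.
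It restricts only the volatility forecast.
\end{remark}

\begin{theorem}\label{Thm-3}
Under Assumption \ref{A1}, every model in $\MM(G)$ has the following properties.
\begin{enumerate}
\item[(a)] If $E\sqrt{IV}<\infty$, then
\[
\ES_\tau(L)\le2\sqrt e\;\ES^0_\tau\qquad\text{for all }\tau\in(0,1).
\]
Equivalently, $E\,F(L)\le E\,F(2\sqrt e\sqrt{IV}Z)$ for every convex $F$.
\item[(b)] For all $\tau\in(0,1)$, $\VaR_\tau(L^*)\le2\sqrt e\;\VaR^0_{\tau/9}$.
\end{enumerate}
The constant $2\sqrt e$ cannot be reduced in either part, even if $9$ is replaced by a larger number.
\end{theorem}

Without Assumption \ref{A1} there is no finite multiplier, but the growth is very slow.

\begin{theorem}\label{Thm-4}
There is an absolute constant $C$ such that, for all $G$, all models in $\MM(G)$ and all $\tau\in(0,1)$,
\begin{equation}\label{loglog}
\VaR_\tau(L^*)\le\{\log\log(3/\tau)+C\}\,\VaR^0_{\tau/9}.
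\end{equation}
For every fixed $A\ge9$, as $\tau\to0$,
\[
\sup_G\frac{\VaR^+_\tau}{\VaR^0_{\tau/A}}=\{1+o(1)\}\log\log(1/\tau).
\]
The supremum of $\ES_\tau(L)/\ES^0_\tau$ over models with bounded $IV$ also tends to infinity.
\end{theorem}

\begin{remark}\label{R-disc}
Theorem \ref{Thm-2}(a), the inequalities of Theorem \ref{Thm-3}, and \eqref{loglog} also hold in discrete time.
It suffices that $L_0=V_0=0$, that $V_1\le\dots\le V_m$ is predictable, and that $\exp(\theta L_j-\theta^2V_j/2)$ is a supermartingale for every real $\theta$.
Then $V_m>0$ plays the role of $IV$, and the proofs below cover this case.
For conditionally symmetric intraday returns, one may reveal each absolute return before its sign and take $V_j$ to be the sum of squared returns (cf.\ de la Pe\~na, 1999).
The bounds then apply to realized volatility itself, at any sampling frequency and with jumps.
\end{remark}

\section{A study of the lognormal model}\label{SEC-4}

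The lognormal law is the benchmark for realized volatility (Andersen et al., 2003).
The next theorem shows how wide a range of tail behavior it allows.

\begin{theorem}\label{Thm-5}
Let $G$ be any nondegenerate lognormal law.
\begin{enumerate}
\item[(a)] There is a single model in $\MM(G)$ such that, as $\tau\to0$, for every fixed $A\ge1$,
\[
\frac{\VaR_\tau(L)}{\VaR^0_{\tau/A}}\to2\sqrt e,\qquad\frac{\ES_\tau(L)}{\ES^0_\tau}\to2\sqrt e,\qquad\frac{\VaR_\tau(L)}{\VaR^+_\tau}\to1 .
\]
\item[(b)] There is a model in $\MM(G)$ in which $L$ is bounded above by a constant.
\item[(c)] As $z\to\infty$, $\pi(G,z\sqrt\cdot\,)\asymp z^3\bP(z)$. Consequently,
\[
(z^*_\tau)^2=z_\tau^2+3\log\log(1/\tau)+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Leverage affects the two kinds of quantile differently.
The realized quantile is computed after $IV$ has been seen, and it needs only a small correction, since $z^*_\tau/z_\tau\to1$.
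The forecast is much more exposed.
The same law of $IV$ is compatible both with bounded losses and with a far-tail VaR about $3.3$ times the normal mixture value.
\end{remark}

\section{Conclusion}\label{SEC-5}

We have characterized what the predictive law of integrated volatility says about daily return quantiles under arbitrary leverage.
The result is a pair of exact bounds for VaR, a realized quantile that needs no self-similarity, and a sharp universal multiplier for the normal mixture forecast.

These are worst-case statements for driftless prices.
The extremal models have irregular spot volatility, so restrictions on the volatility path, or the use of observed daily returns, can narrow the bounds.
We have not optimized the factors $3$ and $9$ in the probability levels, and asymmetric jumps are not covered.

\section{Proofs}\label{SEC-Proof}

The letter $C$ denotes positive constants that may change from line to line.
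They are absolute, except in the proof of Theorem \ref{Thm-5}, where they may depend on $G$.
Define $\zeta(s)$ by $\bP(\zeta(s))=e^{-s}$, so that $\zeta(s)^2=2s+O(\log s)$ as $s\to\infty$.
We freely add independent random variables to the initial $\sigma$-field.

\subsection{Preliminary lemmas}

\begin{lemma}\label{L1}
The joint laws of $(L,IV)$ in $\MM(G)$ are exactly the laws of $(W_T,T)$, where $W$ is a Brownian motion in some filtration and $T\sim G$ is a stopping time.
\end{lemma}

\noindent\textbf{Proof.}
By the Dambis--Dubins--Schwarz theorem (Revuz and Yor, 1999, Chapter V), a continuous local martingale is a Brownian motion evaluated at its quadratic variation, which is a stopping time in the time-changed filtration.
Conversely, let $a(u)=u/(1-u)$ and $X_u=-W_{T\wedge a(u)}$.
Then \eqref{model} holds with $B_u=-\int_0^u(1-r)\,dW_{a(r)}$ and $\sigma_u=(1-u)^{-1}1\{a(u)<T\}$, and $IV=T$.
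\endpf

\medskip
Let $V_u=\int_0^u\sigma_r^2dr$ and $\rho(t)=\inf\{u:V_u>t\}\wedge1$.
In the setting of Remark \ref{R-disc}, let $\rho(t)=\max\{j:V_j\le t\}$.
In both cases $\rho(t)$ is a stopping time, $V_{\rho(t)}\le t$, $L_{\rho(0)}=0$, and $\rho(t)$ is the terminal time on $\{IV\le t\}$.
The next lemma does not need $IV>0$.

\begin{lemma}\label{L2}
Let $A$ be an event in the terminal $\sigma$-field with $P(A)=\alpha>0$.
Put $Q=P(\cdot\,|A)$, $M_t=P(A|\FF_{\rho(t)})$, $H(t)=E_Q\log(1/M_t)$ and $a(t)=Q(IV>t)$.
Then $H$ is nonnegative and nonincreasing, and for $s<t$ and $\theta>0$,
\begin{gather}
E_Q[L_{\rho(t)}-L_{\rho(s)}]\le\frac\theta2E_Q[V_{\rho(t)}-V_{\rho(s)}]+\frac{H(s)-H(t)}\theta,\label{inc}\\
H(t)\le a(t)\log\frac{S(t)}{\alpha\,a(t)},\label{ent}
\end{gather}
where the right side of \eqref{ent} is zero if $a(t)=0$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\xi$ and $\eta$ be the increments of $L$ and $V$ in \eqref{inc}.
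Optional sampling gives $E[e^{\theta\xi-\theta^2\eta/2}|\FF_{\rho(s)}]\le1$ for every real $\theta$.
Since $\eta\le t$, $\xi$ is integrable.
The density of $Q$ on $\FF_{\rho(t)}$ is $M_t/\alpha$, so
\[
E_Q\big[e^{\theta\xi-\theta^2\eta/2}M_s/M_t\big]\le\alpha^{-1}E\big[e^{\theta\xi-\theta^2\eta/2}M_s\big]\le1 .
\]
Jensen's inequality gives $\theta E_Q\xi-\theta^2E_Q\eta/2\le H(s)-H(t)$.
This proves \eqref{inc}, and $\theta=0$ gives monotonicity.

On $\{IV\le t\}$ we have $M_t=1_A$.
Hence $\alpha H(t)=E[M_t\log(1/M_t);IV>t]$ and $E[M_t;IV>t]=\alpha a(t)$.
Jensen's inequality for the concave function $x\log(1/x)$, conditionally on $\{IV>t\}$, gives \eqref{ent}.
\endpf

\begin{lemma}\label{L3}
Let $y$ be admissible on every $[0,\lambda]$.
Let $0=s_0<s_1<\cdots$ have nondecreasing gaps $K_i=s_i-s_{i-1}\ge2$.
Then one model in $\MM(G)$ satisfies, for all $j\ge1$,
\[
P\Big(L\ge\sum_{i=1}^j\frac{\zeta(K_i)}{\sqrt{2K_i}}\int_{s_{i-1}}^{s_i}\sqrt{2y'(s)}\,ds\Big)\ge\frac18e^{-s_{j+1}} .
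\]
\end{lemma}

\noindent\textbf{Proof.}
Put $t_i=y(s_i)$; note that $t_0=v(0)=0$.
Let $\xi_i=(W_{t_i}-W_{t_{i-1}})/\sqrt{t_i-t_{i-1}}$.
For $i=0$, and whenever $t_i=t_{i-1}$, let $\xi_i$ be an auxiliary independent standard normal variable.
Define $N=\min\{i\ge0:\xi_i<\zeta(K_{i+1})\}$.
Then $P(N\ge j)=e^{-s_j}$, and $t_N$ is a stopping time.

Using $N$ and an independent uniform variable, construct a standard exponential variable $\mathcal E$ with $s_N\le\mathcal E<s_{N+1}$.
Then $T=v(\mathcal E)$ has law $G$, satisfies $T\ge t_N$, and is known at time $t_N$.
It is therefore a stopping time, and $W_T\ge W_{t_N}$ with conditional probability at least $1/2$.

The event $\{N=j+1,\ \xi_{j+1}\ge0\}$ has probability $e^{-s_{j+1}}(1/2-e^{-K_{j+2}})\ge e^{-s_{j+1}}/4$.
On it, $W_{t_N}\ge\sum_{i=1}^j\zeta(K_i)\sqrt{t_i-t_{i-1}}$.
By the Cauchy--Schwarz inequality, $\int_{s_{i-1}}^{s_i}\sqrt{2y'}\le\sqrt{2K_i(t_i-t_{i-1})}$.
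Lemma \ref{L1} completes the proof.
\endpf

\subsection{Proof of Theorem \ref{Thm-1}}

We work with $(W,T)$ as in Lemma \ref{L1}, and let $D=\{W_T\ge c(T)\}$.

First, consider (a).
For any stopping time $T\sim G$, define
\[
N^T_j(x)=P(D,\,T\le t_j)+P(T>t_j,\,W_{t_j}\ge x).
\]
Then $N_0^T=N_0$ and $N^T_J\equiv P(D)$.
By independence of Brownian increments, the convolution in \eqref{rec} maps $N^T_{j-1}$ to
\[
\tilde N^T_j(x)=P(D,\,T<t_j)+P(T\ge t_j,\,W_{t_j}\ge x).
\]
For $x\ge c_j$,
\[
N_j^T(x)=\tilde N^T_j(x)+P(T=t_j,\,c_j\le W_{t_j}<x)\le\min\{\tilde N^T_j(x)+g_j,\ \tilde N^T_j(c_j)\}.
\]
For $x<c_j$, since $P(D,T\le t_j)\le\tilde N_j^T(c_j)$,
\[
N_j^T(x)=\tilde N^T_j(x)-P(T=t_j,\,x\le W_{t_j}<c_j)\le\min\{\tilde N^T_j(x),\ \tilde N^T_j(c_j)+S(t_j)\}.
\]
The map in \eqref{rec} preserves pointwise order, so $N^T_j\le N_j$ by induction.

Now define a greedy rule.
At time $t_j$, list the surviving paths with $W_{t_j}\ge c_j$ in increasing order of $W_{t_j}$, followed by the other surviving paths in increasing order.
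Stop the first $g_j$ units of mass, which is possible because $W_{t_j}$ has no atoms.
For $x\ge c_j$, the stopped mass in $[c_j,x)$ is $\min\{g_j,\tilde N_j^T(c_j)-\tilde N^T_j(x)\}$, so the first inequality is an equality.
For $x<c_j$, if no mass in $[x,c_j)$ is stopped, then $N^T_j(x)=\tilde N^T_j(x)$.
Otherwise all mass outside $[x,c_j)$ is stopped, and $N^T_j(x)=\tilde N^T_j(c_j)+S(t_j)$.
Thus $N^T_j=N_j$ for this rule, which proves (a).

Next, consider (b), and write $\pi_k=\pi(G^{(k)},c^{(k)})$.
Given $T\sim G$, the stopping time $T_k=\min\{(\lfloor kT\rfloor+1)/k,k\}$ has law $G^{(k)}$.
On $\{T<k\}$, we have $T<T_k\le T+1/k$ and $c^{(k)}(T_k)\le c(T)-k^{-1/4}$.
The strong Markov property gives
\[
P(D)\le\pi_k+P(T\ge k)+\bP(k^{1/4}),
\]
so $\pi(G,c)\le\liminf\pi_k$.

For the converse we use the compactness argument of Baxter and Chacon (1977).
The optimal pairs $(W^k,T^k)$ from (a) are tight in $C[0,\infty)\times[0,\infty)$.
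Let $(W,T)$ be a weak limit along a subsequence that attains $\limsup\pi_k$; then $T\sim G$.
For each $t$, independence of $(W_{\cdot\wedge t},T\wedge t)$ and $W_{t+\cdot}-W_t$ passes to the limit.
So $W$ is a Brownian motion in the right-continuous filtration generated by these pairs, and $T$ is a stopping time in it.
Since $c^{(k)}\to c$ locally uniformly, Skorokhod's representation and Fatou's lemma give $\limsup\pi_k\le P(W_T\ge c(T))$.
This proves (b).

Finally, replacing $G$ by $\hat G$ changes each $g_j$ and $S(t_j)$ by at most $2\sup|\hat G-G|$.
Each of the $k^2$ steps of \eqref{rec} is nonexpansive in the supremum norm, so the output changes by at most $2k^2\sup|\hat G-G|$.
This proves (c).
\endpf

\subsection{Proof of Theorem \ref{Thm-2}}

First, consider (a).
Let $\beta=\frac32e^{-\lambda}$; we may assume $\beta<1/2$.
Put $b=v(\log(1/\beta))$, so that $S(b)\le\beta$ and $S(t)>\beta$ for $t<b$.
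Fix $x>\Psi(\lambda)$.
Stop $(L,V)$ at the earlier of $\rho(b)$ and the first time that $L\ge x$, and let $A$ be the event that the stopped loss is at least $x$.
Then $P(L^*\ge x)\le P(A)+\beta$, so it suffices to show that $P(A)\le\beta$.

Suppose that $P(A)>\beta$, and apply Lemma \ref{L2} to the stopped process.
Its terminal variance is at most $IV\wedge b$, so $H(b)=0$.
For $t<b$, \eqref{ent} and $a\log(1/a)\le1/e<\log(3/2)$ give
\begin{equation}\label{budget}
H(t)\le\log\{S(t)/\beta\}+1/e<\lambda+\log S(t).
\end{equation}
For $J\in\mathbb N$, let
\[
h=b/J,\qquad t_j=jh,\qquad s_j=\lambda-H(t_j),\qquad\eta_j=E_Q[V_{\rho(t_{j+1})}-V_{\rho(t_j)}].
\]
By \eqref{budget}, $0<s_0\le\dots\le s_J=\lambda$, and $t_j<v(s_j)$ for $j<J$.
Also $\eta_0+\dots+\eta_j\le t_{j+1}$.
Optimizing \eqref{inc} over $\theta$ and summing gives
\[
x\le\sum_{j=0}^{J-1}\sqrt{2\eta_j(s_{j+1}-s_j)} .
\]
Let $\bar y$ be the continuous function that vanishes on $[0,s_0]$ and rises linearly by $\eta_j$ on each nondegenerate interval $[s_j,s_{j+1}]$.
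The last sum equals $\int_0^\lambda\sqrt{2\bar y'}$.
On $[s_j,s_{j+1}]$ we have $\bar y\le t_j+h\le v+h$, so $(\bar y-h)_+$ is admissible.
By the Cauchy--Schwarz inequality, the set $\{\bar y\le h\}$ contributes at most $\sqrt{2h\lambda}$ to the integral.
Thus $x\le\Psi(\lambda)+\sqrt{2h\lambda}$, which is false for large $J$.
This proves (a).

For (b), choose $K\ge2$ with $\zeta(K)/\sqrt{2K}\ge1-\varepsilon/2$.
Choose an admissible $y$ whose integral in \eqref{Psi} is at least $(1-\varepsilon/2)\Psi(\lambda)$, and extend it by a constant beyond $\lambda$.
Lemma \ref{L3} with $s_i=iK$ and $j=\lceil\lambda/K\rceil$ gives the claim with $c_\varepsilon=e^{-2K}/8$.
\endpf

\subsection{Proof of Theorem \ref{Thm-3}}

Given $\lambda>0$, rescale the price so that $v(\lambda)=1$, and put
\[
f(u)=\lambda+\log S(e^{-2u}),\qquad p=f(1).
\]
The function $f$ is concave and nondecreasing, with $f(0)\le0$ and $f>0$ on $(0,\infty)$.
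Hence $p>0$, and concavity and Jensen's inequality give
\begin{equation}\label{conc}
f(u)\ge p\min(u,1)\ \ (u>0),\qquad f(u)\le pu\ \ (u\le0),\qquad\int_0^\infty f(u)e^{-u}du\le p .
\end{equation}
We also use the function $\psi(x)=(x^2-1)/2-\log\min(x,\sqrt e)$, which satisfies
\begin{equation}\label{psi}
\psi(x)\le(x-1)^2\ \ (x\ge1),\qquad\psi(x)\le1.21(1-x)^2\ \ (e^{-1/2}\le x\le1).
\end{equation}
Indeed, $\psi(1)=\psi'(1)=0$ and $\psi''=1+x^{-2}$ for $x<\sqrt e$, while $(x-1)^2-\psi(x)=(x-2)^2/2$ for $x\ge\sqrt e$.
This gives the first bound.
As $\psi''$ decreases, so does $\psi(x)/(1-x)^2$ on $(0,1)$, and its value at $e^{-1/2}$ is below $1.19$.

\medskip\noindent\textbf{Part (b).}
Take $e^{-\lambda}=\tau/3$.
By Fubini's theorem, $\int_0^\lambda\sqrt{v(s)}\,ds=\int_0^\infty f(u)e^{-u}du\le p$.
So \eqref{dual} with $w(t)=\sqrt{t/p}$ and Theorem \ref{Thm-2}(a) give $\VaR_\tau(L^*)\le\Psi(\lambda)\le2\sqrt p$.
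Conditioning on $Z=\sqrt p\,x$ and using \eqref{conc} and \eqref{psi},
\begin{align*}
P\big(\sqrt{IV}Z>\sqrt{p/e}\big)&\ge e^{-\lambda}\sqrt p\int_1^\infty e^{f(1/2+\log x)}\phi(\sqrt p\,x)\,dx\\
&\ge e^{-\lambda}\sqrt{\frac p{2\pi}}\int_1^\infty e^{-p\psi(x)}dx\ge\frac{e^{-\lambda}}{2\sqrt2}>\frac\tau9 .
\end{align*}
Hence $\sqrt{p/e}\le\VaR^0_{\tau/9}$, which proves (b).

\medskip\noindent\textbf{Part (a).}
As $E\sqrt{IV}<\infty$, the loss process is a martingale with integrable supremum, and $EL=0$.
(In continuous time this is the Burkholder--Davis--Gundy inequality. In discrete time, $E|L_j-L_{j-1}|\le CE\sqrt{V_j-V_{j-1}}$.)
Therefore $\tau\ES_\tau(L)=(1-\tau)\ES_{1-\tau}(-L)$.
Since $-L$ satisfies the same hypotheses, it suffices to treat $\tau\le1/2$.
For variables with equal means, the ordering of ES at all levels is equivalent to the convex order (Shaked and Shanthikumar, 2007, Theorem 3.A.5).

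Take $e^{-\lambda}=\tau$, and put $m(r)=S(r^2)/\tau=e^{f(-\log r)}$ and $\eta=\int_1^\infty m(r)\,dr$.

\medskip\noindent\emph{Step 1: an upper bound for $\ES_\tau(L)$.}
We show that
\begin{equation}\label{up}
\ES_\tau(L)\le(1+\eta)/\kappa+\kappa p\qquad\text{for }0<\kappa\le1 .
\end{equation}
Choose $A$ with $P(A)=\tau$ and $E[L|A]=\ES_\tau(L)$.
Let $r_j=jh$, and apply \eqref{inc} between $r_j^2$ and $r_{j+1}^2$ with $1/\theta=\kappa r_{j+1}$.
The increment of $V$ divided by $2r_{j+1}$ is at most the increment of $\sqrt V$.
Summation by parts and dominated convergence give
\[
E_QL\le\frac{E_Q\sqrt{IV}}\kappa+\kappa h\sum_{j\ge0}H(r_j^2)\le\frac{E_Q\sqrt{IV}}\kappa+\kappa\int_0^\infty H(r^2)\,dr+\kappa hH(0).
\]
Letting $h\to0$ and using \eqref{ent},
\[
\ES_\tau(L)\le\int_0^\infty\Big\{\frac{a(r^2)}\kappa+\kappa\,a(r^2)\log\frac{m(r)}{a(r^2)}\Big\}dr .
\]
Here $a(r^2)\le\min\{1,m(r)\}$.
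For $\kappa\le1$, the integrand is nondecreasing in $a\in[0,m]$, so it is at most $\min(1,m)/\kappa+\kappa\log_+m$.
Since $\int_0^1\log m(r)\,dr\le p$ by \eqref{conc}, we obtain \eqref{up}.

\medskip\noindent\emph{Step 2: test events for $\ES^0_\tau$.}
Represent $\sqrt{IV}$ as $R(U)$, with $R$ nonincreasing and $U$ uniform on $(0,1/\tau)$ and independent of $Z$.
Then $R(u)>r$ if and only if $m(r)>u$.
Hence, by \eqref{conc},
\begin{equation}\label{Rlow}
\int_0^1R(u)\,du=1+\eta,\qquad R(u)\ge u^{-1/p}\quad\text{for }1\le u<e^p,
\end{equation}
where $e^p=m(1/e)\le1/\tau$.
If $D\subset\{Z>0\}$ has probability $J\tau$, then
\begin{equation}\label{test}
\ES^0_\tau\ge\frac{E[R(U)Z;D]}{\tau\max(J,1)} .
\end{equation}
For $J\ge1$ this follows from $\ES^0_\tau\ge\ES^0_{J\tau}$.
For $J<1$, enlarge $D$ within $\{Z>0\}$ to have probability $\tau$.

\medskip\noindent\emph{Step 3: the case $p\le2.14$.}
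By \eqref{up} with $\kappa=1$ and $1/(2\sqrt e)<0.3033$, it suffices to show $\ES^0_\tau\ge0.3033(1+\eta+p)$.
If $1\le u_0\le e^p$, $z>0$ and $u_0\bP(z)\le1$, the event $D=\{U<u_0,Z>z\}$ gives
\[
\ES^0_\tau\ge\phi(z)(1+\eta+I),\qquad I=\int_1^{u_0}u^{-1/p}du .
\]
For $p\le1$, take $u_0=e^p$ and $z=0.34$, so that $\bP(z)<1/e$ and $\phi(z)>0.376$.
Then $I=p\int_0^1e^{-(1-p)t}dt\ge p-p(1-p)/2\ge p-1/8$.
The claim follows from $0.376\cdot7/8>0.3033$.

For $1<p\le2.14$, take $u_0=\min(e^p,4)$ and $z=0.675$, so that $\bP(z)<1/4$ and $\phi(z)>0.3176$.
Now $I=p(u_0^{1-1/p}-1)/(p-1)$.
For $p\le2$ we have $u_0^{1-1/p}\ge p$.
This is because $e^{p-1}\ge p$, and because the concave function $(1-t)\log4+\log t$ vanishes at $t=1/2$ and $t=1$.
Thus $I\ge p$ for $p\le2$, and $I\ge\int_1^4u^{-1/2}du=2$ for $p\ge2$.
The claim follows from $0.3176\cdot3/3.14>0.3034$.

\medskip\noindent\emph{Step 4: the case $p>2.14$.}
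Put $q=p-1$, $k=\sqrt{q/e}$ and $\delta=1/q-\eta$.
By \eqref{conc}, $m(r)\le r^{-p}$ for $r\ge1$, so $\delta\ge0$.
With $\kappa=q^{-1/2}$, \eqref{up} becomes
\begin{equation}\label{up2}
\ES_\tau(L)\le2p/\sqrt q-\sqrt q\,\delta .
\end{equation}
Let $\chi=\min(Z/k,e)$ and $D=\{Z>k,\ U<\chi^p\}$, so that $J=E[\chi^p;Z>k]$.

We claim that $J\ge1$.
Substituting $Z=\sqrt q\,x$,
\[
J=\sqrt{\frac{eq}{2\pi}}\int_{e^{-1/2}}^\infty\min(x,\sqrt e)\,e^{-q\psi(x)}dx .
\]
Apply \eqref{psi}, with $t=x-1$ for $x\ge1$ and $t=1.1(1-x)\in[0,0.43]$ for $x\le1$.
Since $1+t+(1-t/1.1)/1.1\ge1.9$, we get
\[
J\ge\sqrt{\frac{eq}{2\pi}}\int_0^\infty\omega(t)e^{-qt^2}dt,\qquad
\omega(t)=\begin{cases}1.9,&t\le0.43,\\ \min(1+t,\sqrt e),&t>0.43.\end{cases}
\]
The right side would equal $1$ if $\omega$ were the constant $\omega_0=2\sqrt{2/e}\in(\sqrt e,1.9)$.
As $\omega-\omega_0$ changes sign once, from positive to negative at $0.43$, and $q\ge1$,
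\[
\int_0^\infty(\omega-\omega_0)e^{-qt^2}dt\ge e^{-(q-1)0.43^2}\int_0^\infty(\omega-\omega_0)e^{-t^2}dt .
\]
The integrals of $\omega(t)e^{-t^2}$ over $[0,0.43]$, $[0.43,\sqrt e-1]$ and $[\sqrt e-1,\infty)$ exceed $0.769$, $0.250$ and $0.524$.
Their sum exceeds $\int_0^\infty\omega_0e^{-t^2}dt=\sqrt{2\pi/e}<1.521$.
This proves the claim.

On $\{Z>k\}$, \eqref{Rlow} gives $\int_0^{\chi^p}R(u)\,du\ge(p/q)\chi^q-\delta$, and $Z\ge k\chi$.
Hence $E[R(U)Z;D]/\tau\ge(pk/q)J-\delta\phi(k)$.
By \eqref{test} and $J\ge1$,
\[
2\sqrt e\;\ES^0_\tau\ge2p/\sqrt q-2\sqrt e\,\phi(k)\,\delta .
\]
For $q\ge1.14$, we have $4e\,\phi(k)^2=(2e/\pi)e^{-q/e}<1.138<q$.
Comparison with \eqref{up2} proves (a).

The optimality of $2\sqrt e$ follows from Theorem \ref{Thm-5}(a), whose proof uses only inequality (b) of the present theorem.
\endpf

\subsection{Proof of Theorem \ref{Thm-4}}

Let $\lambda=\log(3/\tau)$, and rescale so that $\VaR^0_{\tau/9}=1$.
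For $z>0$,
\[
S(z^{-2})\bP(z)\le P(\sqrt{IV}Z>1)\le e^{-\lambda}/3 .
\]
Hence $v(s)\le\zeta(\lambda-s+\log3)^{-2}$ for $0\le s\le\lambda$.
Apply \eqref{dual} with $w(t)=\max(t,1/\lambda)$.
Since $v(\lambda)\le C$, the first integral is at most $\frac12\log\lambda+C$.
The second is at most
\[
1+\int_0^\lambda\zeta(s+\log3)^{-2}ds\le\tfrac12\log\lambda+C .
\]
Theorem \ref{Thm-2}(a) now gives \eqref{loglog}.

For the lower bound, let $S(t)=\min\{1,e^{1/(2t)-\Lambda}\}$ for $0<t<1$ and $S(t)=0$ for $t\ge1$.
For $x>1$,
\begin{equation}\label{ex}
P(\sqrt{IV}Z>x)\le e^{-\Lambda}E\big[e^{Z^2/(2x^2)};Z>x\big].
\end{equation}
Given $\varepsilon\in(0,1)$, we can therefore choose $\Lambda-\log(1/\tau)$ equal to a positive constant depending only on $\varepsilon$ and $A$, such that $\VaR^0_{\tau/A}\le1+\varepsilon$.
For $0<s<\Lambda-1/2$ we have $v(s)=1/\{2(\Lambda-s)\}$.
The admissible function $y(s)=1/\{2(\Lambda-s)\}-1/(2\Lambda)$ gives $\Psi(\Lambda-d)\ge\log(\Lambda/d)$ for $1\le d<\Lambda$.
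Choose a constant $d$ with $c_\varepsilon e^{d-\Lambda}>\tau$.
Theorem \ref{Thm-2}(b) then gives a model with $\VaR_\tau(L)\ge(1-\varepsilon)\log(\Lambda/d)$.
Letting $\tau\to0$ and then $\varepsilon\to0$ proves the assertion for VaR.

Integrating \eqref{ex} over $x\ge2$ gives $\ES^0_\tau\le2+Ce^{-\Lambda}/\tau\le C$.
Since $\ES_\tau(L)\ge\VaR_\tau(L)$, the assertion for ES follows.
\endpf

\subsection{Proof of Theorem \ref{Thm-5}}

By scaling, let $\log\sqrt{IV}\sim N(0,\gamma^2)$.

First, consider (a).
Put $r(s)=\sqrt{v(s)}=e^{\gamma\zeta(s)}$ and
\[
p(s)=\frac{r(s)}{r'(s)}=\frac{\phi(\zeta(s))}{\gamma\bP(\zeta(s))},\qquad b(s)=r(s)\sqrt{p(s)} .
\]
The function $p$ is increasing and $p(s)\sim\sqrt{2s}/\gamma$.
Hence $b(s')\sim b(s)$ whenever $s'-s=o(\sqrt s)$.
Since $r((1-\varepsilon)\lambda)/r(\lambda)\to0$ for every $\varepsilon\in(0,1)$,
\[
\int_0^\lambda\sqrt{2v'}\,ds=2\int_0^\lambda\sqrt p\;r'\,ds\sim2b(\lambda).
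\]
Apply Lemma \ref{L3} with $y=v$ and $s_j=2j^{3/2}$.
The gaps tend to infinity and are $O(s_j^{1/3})$.
Given $\tau=e^{-\lambda}$, take the largest $j$ with $e^{-s_{j+1}}/8>\tau$.
Then $\lambda-s_j=O(\lambda^{1/3})$, so this single model has $\VaR_\tau(L)\ge\{2-o(1)\}b(\lambda)$.

The concave function $u\mapsto\log S(e^{2u})$ lies below its tangent at $\log r(\lambda)$.
That is, $S(x^2)\le e^{-\lambda}\{r(\lambda)/x\}^{p(\lambda)}$ for all $x>0$.
Conditioning on $Z$ gives $\VaR^0_\tau\le r(\lambda)\|Z\|_{p(\lambda)}\sim b(\lambda)/\sqrt e$.
Together with Theorem \ref{Thm-3}(b),
\[
\{2-o(1)\}b(\lambda)\le\VaR_\tau(L)\le\VaR^+_\tau\le2\sqrt e\;\VaR^0_{\tau/9}\le\{2+o(1)\}b(\lambda).
\]
A constant shift of $\lambda$ does not change the asymptotics of $b$, so the VaR statements follow.
Averaging over levels gives the ES statement.

For (b) and (c), we use the following observation.
Let $\rho$ be a possibly infinite stopping time such that the hazard rate of $\log\rho$ is everywhere at most that of $\log IV$.
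Then $S(t)/P(\rho>t)$ is the survival function of a variable $T'$, which we take independent of $(W,\rho)$.
The stopping time $T=\rho\wedge T'$ has law $G$, and $P(T'>t)\ge S(t)$.

Consider (b), and let $\rho$ be the hitting time of a level $x>0$.
The hazard rate of $\log\rho$ at $u$ is $z\phi(z)/\{1-2\bP(z)\}$, where $z=xe^{-u/2}$.
It never exceeds $1/2$, whereas the hazard rate of $\log IV$ exceeds $1/2$ beyond some $u_0$.
For $u\le u_0$ and large $x$, it is at most $C\exp(-x^2e^{-u}/4)$, which lies below the density of $\log IV$.
So the observation applies, and $L=W_T\le x$.

Finally, consider (c), with $z$ large.
We have $P(|\log T|>2\gamma z)=2\bP(z)$.
Cover the remaining values of $T$ by $O(z^3)$ intervals $[t,te^{1/z^2}]$.
By the reflection principle, $W$ reaches $z\sqrt t$ before time $te^{1/z^2}$ with probability $2\bP(ze^{-1/(2z^2)})\le C\bP(z)$.
This proves the upper bound.

For the lower bound, let $z'=z+1/z$ and $n=\lfloor\gamma z^3/20\rfloor$.
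For $0\le i<n$, put $t_i=e^{-20i/z^2}$ and $E_i=\{W_{t_i}\ge z'\sqrt{t_i}\}$.
The variables $W_{t_i}/\sqrt{t_i}$ and $W_{t_j}/\sqrt{t_j}$ have correlation $\varrho=e^{-10|i-j|/z^2}$.
Considering their sum, and using that $e^{x^2/2}\bP(x)$ decreases, we get
\[
P(E_i\cap E_j)\le\bP(z')\exp\Big(-\frac{z^2}2\,\frac{1-\varrho}{1+\varrho}\Big)\le\bP(z')\,e^{-\min(2|i-j|,\ z^2/10)} .
\]
The last step uses $\tanh(x/4)\ge\min(x,1)/5$.
By Bonferroni's inequality, $P(\bigcup_iE_i)\ge n\bP(z')/2\ge z^3\bP(z)/C$.

Let $t^*$ be the earliest $t_i$ at which $E_i$ occurs, and $t^*=\infty$ if there is none.
Let $\rho=t^*e^{U/z^2}$, with $U$ independent and uniform on $(0,1)$.
The density of $\log\rho$ is supported in $[-\gamma z,z^{-2}]$ and is at most $z^2\bP(z)$.
As $P(\rho<\infty)\to0$, its hazard rate is at most $2z^2\bP(z)$.
On this interval the density of $\log IV$ is at least $\phi(z/2)/(2\gamma)$, which is larger, so the observation applies.
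On $\{\rho<\infty\}$ we have $\rho\le e$ and, with conditional probability $1/2$,
\[
W_\rho\ge W_{t^*}\ge z'\sqrt{t^*}\ge z\sqrt\rho .
\]
Therefore $P(W_T\ge z\sqrt T)\ge S(e)P(\bigcup_iE_i)/2\ge z^3\bP(z)/C$.

With $\lambda=\log(1/\tau)$, these bounds give $(z_\tau^*)^2=2\lambda+2\log\lambda+O(1)$.
Since $z_\tau^2=2\lambda-\log\lambda+O(1)$, the proof is complete.
\endpf

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Andersen, T. G., Bollerslev, T., Diebold, F. X., and Labys, P. (2003). Modeling and forecasting realized volatility. \emph{Econometrica}, 71, 579--625.

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. \emph{Theory of Probability and Its Applications}, 25, 362--366.

Baxter, J. R. and Chacon, R. V. (1977). Compactness of stopping times. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 40, 169--181.

Bayraktar, E. and Miller, C. W. (2019). Distribution-constrained optimal stopping. \emph{Mathematical Finance}, 29, 368--406.

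Beiglb\"ock, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probability Theory and Related Fields}, 172, 71--101.

Carlen, E. and Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Annals of Probability}, 19, 354--368.

Clark, P. K. (1973). A subordinated stochastic process model with finite variance for speculative prices. \emph{Econometrica}, 41, 135--155.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. \emph{Journal of Financial Econometrics}, 7, 174--196.

Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Mathematical Journal}, 43, 697--704.

de la Pe\~na, V. H. (1999). A general class of exponential inequalities for martingales and ratios. \emph{Annals of Probability}, 27, 537--564.

Dimitriadis, T. and Halbleib, R. (2022). Realized quantiles. \emph{Journal of Business \& Economic Statistics}, 40, 1346--1361.

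Gatta, F., Lillo, F., and Mazzarisi, P. (2025). A high-frequency approach to realized risk measures. arXiv:2510.16526.

Hansen, P. R., Huang, Z., and Shek, H. H. (2012). Realized GARCH: a joint model for returns and realized measures of volatility. \emph{Journal of Applied Econometrics}, 27, 877--906.

Hitczenko, P. (1994). On a domination of sums of random variables by sums of conditionally independent ones. \emph{Annals of Probability}, 22, 453--468.

Hitczenko, P. and Montgomery-Smith, S. J. (1996). Tangent sequences in Orlicz and rearrangement invariant spaces. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 119, 91--101.

Kim, D., Oh, M., and Wang, Y. (2021). Conditional quantile analysis for realized GARCH models. arXiv:2108.01967.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 885--899.

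Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32, 445--446.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

\endgroup
\end{document}
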